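\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bmid}{\boldsymbol{m}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\hAlt}{\widehat{\mathrm{Alt}}}
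\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{The Minimax Alternating Regret of Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an additive constant, the minimax alternating regret of smooth convex losses on a high-dimensional Euclidean ball. With $T$ rounds, radius $R$, and $G$-Lipschitz, $L$-smooth losses, it is within $19GR$ of
$\inf_{\lambda>0}\{\lambda R^2+\frac{G^2T}{4}(\frac1\lambda-\frac1{\lambda+L})\}$, for every $L\in[0,\infty]$.
For fixed $G$, $R$, and finite $L$, this is $\frac32(LG^2R^4T/2)^{1/3}+O(1)$. The best previous dimension-free bound was $\tilde O(T^{2/5})$, and it required self-concordant losses. The optimal constant comes from an implicit update that evaluates the gradient between the midpoint and the endpoint of the step. The upper bound extends to all strongly convex feasible sets, with an additive logarithm. Finally, a variant attains the optimal rate $T^{1/(2+\nu)}$ for losses with $\nu$-H\"older gradients, without knowing the smoothness or the horizon.
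\end{abstract}

\section{Introduction}
\label{sec:intro}

In each round $t$ of online convex optimization, a learner picks a point $\bx_t$ in a convex set $V\subseteq\R^d$ and only afterwards sees a convex loss $\ell_t$~\citep{Orabona19}. When two learners play a game by moving in turns, each action of the opponent meets two actions of the learner: the one chosen before seeing it and the one chosen right after. The corresponding measure of performance is the \emph{alternating regret} against a comparator $\bu\in V$,
\[
\Alt_T(\bu)\triangleq\sum_{t=1}^T\bigl(\ell_t(\bx_t)+\ell_t(\bx_{t+1})-2\ell_t(\bu)\bigr)~.
\]
Alternation is standard in game solving~\citep{Tammelin14,BurchMS19}, and the alternating regret controls how fast these dynamics approach an equilibrium. It can be far smaller than the usual regret, which grows as $\sqrt T$ in the worst case however smooth the losses are~\citep{AbernethyBRT08}.

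Two kinds of guarantees are known for non-linear losses. The first kind depends on the dimension. For bounded convex losses the worst case is $\Theta(d\ln(1+T/d))$~\citep{TaoZ26}, but for Lipschitz losses this improves on $\sqrt T$ only if $d$ is smaller than $\sqrt T$. The second kind is dimension-free and uses smoothness. On the Euclidean ball, \citet{HaitLLZ25} obtained $\tilde O(T^{2/5})$ for losses that are both smooth and self-concordant, and $\tilde O(T^{1/3})$ for quadratic ones. Table~\ref{table:summary} collects these results.

\begin{table}[t]
\centering
\caption{Alternating regret on the Euclidean ball. The radius and the Lipschitz and smoothness constants are fixed. Our upper bounds hold in every dimension, and the matching lower bounds hold for $d\ge T$.}
\label{table:summary}
\smallskip
\begin{tabular}{|l|l|c|}
\hline
Losses & Reference & Alternating regret\\
\hline
Bounded convex & \citet{TaoZ26} & $O(d\ln(1+T/d))$\\
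Linear & \citet{CevherCKPSV23} & $O(\ln T)$\\
Quadratic & \citet{HaitLLZ25} & $\tilde O(T^{1/3})$\\
Smooth and self-concordant & \citet{HaitLLZ25} & $\tilde O(T^{2/5})$\\
\hline
Smooth & Theorems~\ref{thm:ball} and~\ref{thm:lower} & $\frac32(LG^2R^4T/2)^{1/3}\pm O(1)$\\
Quadratic & Theorems~\ref{thm:ball} and~\ref{thm:lowdim} & $\Theta(T^{1/3})$\\
$\nu$-H\"older gradients & Corollaries~\ref{cor:adaptive} and~\ref{cor:holder_lower} & $\Theta(T^{1/(2+\nu)})$\\
\hline
\end{tabular}
\end{table}

This leaves open the dimension-free rate for smooth losses. Without self-concordance, we know of no stated bound better than $O(\sqrt T)$. We also know of no lower bound for this class that grows with $T$ and applies to all algorithms. Since linear losses allow logarithmic alternating regret, the answer could have been anywhere between a constant and $\sqrt T$.

In this paper, we settle this question, \emph{including the leading constant}. Let $\mathcal R_T$ be the minimax alternating regret on the ball of radius $R$ with convex, $G$-Lipschitz, $L$-smooth losses. For all $T$, all $L\in[0,\infty]$, and all $d\ge T$, we prove that
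\begin{equation}
\label{eq:main}
\Gamma_T-GR\le\mathcal R_T\le\Gamma_T+19GR,
\quad\text{where}\quad
\Gamma_T\triangleq\inf_{\lambda>0}\ \lambda R^2+\frac{G^2T}{4}\left(\frac1\lambda-\frac1{\lambda+L}\right).
\end{equation}
The quantity $\Gamma_T$ is $0$ for linear losses, grows as $T^{1/3}$ for smooth losses, and equals $GR\sqrt T$ without smoothness.

The upper bound holds in every dimension and has three ingredients. The first is a stepsize that shrinks when the iterate is stopped by the boundary of $V$. The second is an implicit choice of the vector that replaces the gradient. The third is a potential of two consecutive gradient sums, which removes a logarithmic term. For the lower bound, we use gradients that almost reverse in every round, so that having seen the last loss is worth very little.

\paragraph{Related Work}
\citet{BaileyGP20} showed that alternating gradient descent has bounded regret in unconstrained bilinear games. \citet{WibisonoTP22} obtained $O(T^{1/3})$ in constrained bilinear games, through the third-order smoothness of the conjugate regularizer. \citet{CevherCKPSV23} studied adversarial linear losses on the simplex and on the ball. \citet{HaitLLZ25} moved to convex losses and proved lower bounds for specific algorithms. The minimax rates for experts and for bounded convex losses are the subject of \citet{TaoZ26} and \citet{Zhang26}. The lower bound of \citet{TaoZ26} is stated for bounded continuous losses, with no control on their smoothness.

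Implicit updates in online learning are studied, for example, by \citet{KulisB10} and \citet{CampolongoO20}. We use the technique of \citet{ChenO23}, who bound the loss of the comparator by the Fenchel--Young inequality and then choose the dual vector to improve the resulting regret bound; see also the primal-dual view of \citet{ShalevS07}. The curvature of the feasible set was used by \citet{HuangLGS17} to obtain logarithmic standard regret when the average loss vectors stay away from zero. We need no such condition. Potentials that are concave in each of two arguments go back to \citet{Burkholder81}, and Burkholder's method was brought to online learning by \citet{FosterRS17}.

\section{Definitions and Basic Tools}
\label{sec:def}

The norm $\|\cdot\|$ is the Euclidean one, and for higher derivatives it is the induced operator norm. We write $B_R$ for the closed ball of radius $R$ centered at the origin. The set $V$ is always non-empty, closed, and convex, and $\Pi_V$ is the projection onto it. The \emph{normal cone} at $\bx\in V$ is $N_V(\bx)=\{\bn:\langle\bn,\bu-\bx\rangle\le0,\ \forall\bu\in V\}$. For $\bx\in V$, we have $\bx=\Pi_V(\by)$ iff $\by-\bx\in N_V(\bx)$. We call $V$ \emph{$r$-strongly convex} if
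\begin{equation}
\label{eq:sc_set}
\langle\bn,\bu-\bx\rangle\le-\frac{\|\bn\|}{2r}\|\bu-\bx\|^2,\quad\forall\bx,\bu\in V,\ \forall\bn\in N_V(\bx)~.
\end{equation}
The ball $B_R$ is $R$-strongly convex. Indeed, a non-zero normal vector is a positive multiple of a point $\bx$ with $\|\bx\|=R$, and $2\langle\bx,\bu-\bx\rangle=\|\bu\|^2-R^2-\|\bu-\bx\|^2$. Ellipsoids and intersections of balls of a common radius are other examples~\citep{Vial82}.

For $G>0$ and $L\in[0,\infty]$, the class $\F_V(G,L)$ contains the convex functions $\ell:\R^d\to(-\infty,+\infty]$ that are finite on a neighborhood of $V$ and satisfy
\[
\|\bg\|\le G,\qquad\ell(\by)\le\ell(\bx)+\langle\bg,\by-\bx\rangle+\frac L2\|\by-\bx\|^2,\qquad\forall\bx,\by\in V,\ \forall\bg\in\partial\ell(\bx)~.
\]
For $L=\infty$ the second condition is dropped, and we use the convention $1/\infty=0$. The learner observes the whole function $\ell_t$. The minimax alternating regret is
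\[
\mathcal R_T\triangleq\inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_T\in\F_{B_R}(G,L)}\ \E\max_{\bu\in B_R}\Alt_T(\bu),
\]
where the algorithms play in $B_R$ and may be randomized. Our algorithms are deterministic, so our upper bounds also hold against adaptive adversaries.

The Fenchel conjugate of $f$ is $f^\star(\bz)=\sup_{\bx}\langle\bz,\bx\rangle-f(\bx)$. We need the Fenchel--Young inequality and its equality case.

\begin{theorem}[{\citealp[Theorem~23.5]{Rockafellar70}}]
\label{thm:fy}
Let $f$ be proper and convex. Then $f(\bx)+f^\star(\bz)\ge\langle\bz,\bx\rangle$ for all $\bx$ and $\bz$, with equality iff $\bz\in\partial f(\bx)$.
\end{theorem}

Finally, we collect some properties of $\Gamma_T$. We have $\Gamma_T=\inf_{\lambda>0}\lambda R^2+T\omega(\lambda)$, where $\omega(\lambda)\triangleq\frac{G^2}{4}(\frac1\lambda-\frac1{\lambda+L})$ is non-increasing and satisfies
\begin{equation}
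\label{eq:omega}
\frac{G^2}{8}\min\left(\frac1\lambda,\frac L{\lambda^2}\right)\le\omega(\lambda)\le\frac{G^2}{4}\min\left(\frac1\lambda,\frac L{\lambda^2}\right).
\end{equation}
For $L>0$ the infimum is attained at some $\lambda^\star>0$. For $L=0$ we set $\lambda^\star=0$. In both cases, for any $c>0$,
\begin{equation}
\label{eq:clip}
\lambda=\max(\lambda^\star,c)\quad\Rightarrow\quad\lambda R^2+T\omega(\lambda)\le\Gamma_T+cR^2~.
\end{equation}
The next lemma is proved in Appendix~\ref{app:gamma}.

\begin{lemma}
\label{lemma:gamma}
Let $C_T\triangleq\frac32(LG^2R^4T/2)^{1/3}$.
\begin{enumerate}[(a)]
\item $\frac1{\sqrt2}\min(C_T,GR\sqrt T)\le\Gamma_T\le\min(C_T,GR\sqrt T)$. If $L<\infty$, then also $\Gamma_T\ge C_T-\frac12LR^2$.
\item If $L>0$ and $\rho=\frac{\lambda^\star}{\lambda^\star+L}$, then $\Gamma_T=GR\sqrt{T(1-\rho^2)}-\frac{G^2T(1-\rho)^2}{4L}$.
\end{enumerate}
\end{lemma}

\section{Implicit Updates for the Alternating Regret}
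\label{sec:alg}

In this section, we give an algorithm for any strongly convex set. As in \citet{ChenO23}, we start from $\ell_t(\bu)\ge\langle\bz_t,\bu\rangle-\ell_t^\star(\bz_t)$, which holds for any vector $\bz_t$. This gives
\begin{equation}
\label{eq:surrogate}
\Alt_T(\bu)\le\hAlt_T(\bu)\triangleq\sum_{t=1}^T\bigl(\langle\bz_t,\bx_t+\bx_{t+1}-2\bu\rangle+\delta_t\bigr),
\end{equation}
where
\[
\delta_t\triangleq\ell_t(\bx_t)+\ell_t(\bx_{t+1})+2\ell_t^\star(\bz_t)-\langle\bz_t,\bx_t+\bx_{t+1}\rangle\ge0
\]
is the sum of the Fenchel--Young gaps of $\bz_t$ at the two points where $\ell_t$ is paid. So, there are two tasks: to control the alternating regret of the linear losses $\langle\bz_t,\cdot\rangle$, and to choose $\bz_t$ so that $\delta_t$ is small.

Without constraints, gradient descent solves the first task exactly, because its linear terms telescope. A projection breaks the telescoping and can cost a term of the order of the stepsize in every round. However, by \eqref{eq:sc_set}, an active projection also yields a negative quadratic term. Algorithm~\ref{alg:main} spends this term on decreasing the stepsize, so that later projections become cheaper. The parameters $\mu_t$ are zero until Section~\ref{sec:adaptive}.

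\begin{algorithm}[t]
\caption{Projected Updates with Boundary-Driven Stepsizes}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE{An $r$-strongly convex set $V$, $\bx_1\in V$, $\lambda_1\ge G/r$}
\FOR{$t=1$ {\bfseries to} $T$}
\STATE{Play $\bx_t$ and observe $\ell_t$}
\STATE{Choose $\bz_t$ with $\|\bz_t\|\le G$}
\STATE{Set $\bx_{t+1}=\Pi_V(\bx_t-\bz_t/\lambda_t)$ and $\bn_t=\lambda_t(\bx_t-\bx_{t+1})-\bz_t$}
\STATE{Choose $\mu_t\ge0$ and set $\lambda_{t+1}=\lambda_t+\|\bn_t\|/r+\mu_t$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:general}
Algorithm~\ref{alg:main} satisfies $\|\bn_t\|\le G$ and $\|\bx_t-\bx_{t+1}\|\le G/\lambda_t$ for all $t$. Moreover, for any $\bu\in V$,
\[
\hAlt_T(\bu)\le\lambda_1\|\bx_1-\bu\|^2-\lambda_{T+1}\|\bx_{T+1}-\bu\|^2+\sum_{t=1}^T\bigl(\delta_t+\mu_t\|\bx_{t+1}-\bu\|^2\bigr)+Gr\ln\frac{\lambda_{T+1}}{\lambda_1}~.
\]
\end{theorem}
\begin{proof}
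Let $\bD_t=\bx_t-\bx_{t+1}$, so that $\bz_t=\lambda_t\bD_t-\bn_t$. Since $\bn_t\in N_V(\bx_{t+1})$, we have $c_t\triangleq-\langle\bn_t,\bD_t\rangle\ge0$. Using $\bx_t+\bx_{t+1}-2\bu=\bD_t+2(\bx_{t+1}-\bu)$ and then \eqref{eq:sc_set},
\begin{align*}
\langle\bz_t,\bx_t+\bx_{t+1}-2\bu\rangle
&=\lambda_t\|\bx_t-\bu\|^2-\lambda_t\|\bx_{t+1}-\bu\|^2+2\langle\bn_t,\bu-\bx_{t+1}\rangle+c_t\\
&\le\lambda_t\|\bx_t-\bu\|^2-(\lambda_{t+1}-\mu_t)\|\bx_{t+1}-\bu\|^2+c_t~.
\end{align*}
It remains to bound $c_t$. First,
\begin{equation}
\label{eq:coco}
\langle\bz_t,\bD_t\rangle=\lambda_t\|\bD_t\|^2+c_t\ge\lambda_t\|\bD_t\|^2,
\end{equation}
so $\|\bD_t\|\le G/\lambda_t\le r$ and $c_t\le r\|\bn_t\|$. Second,
\[
0\le\lambda_tc_t=-\langle\bn_t,\bz_t+\bn_t\rangle\le G\|\bn_t\|-\|\bn_t\|^2,
\]
so $\|\bn_t\|\le G$. With $\lambda'_t=\lambda_t+\|\bn_t\|/r$, the two bounds on $c_t$ give $\lambda'_tc_t\le G\|\bn_t\|$. Hence,
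\[
c_t\le Gr\left(1-\frac{\lambda_t}{\lambda'_t}\right)\le Gr\ln\frac{\lambda'_t}{\lambda_t}\le Gr\ln\frac{\lambda_{t+1}}{\lambda_t}~.
\]
Summing over $t$ completes the proof.
\end{proof}

We now choose $\bz_t$. Define
\[
\beta\triangleq\frac{L}{L+2\lambda_1}\in[0,1],\qquad\alpha\triangleq\frac{1+\beta}{2}\in\left[\frac12,1\right],
\]
with $\beta=1$ if $L=\infty$, and consider the strongly convex problem
\begin{equation}
\label{eq:implicit}
\bx_{t+1}=\argmin_{\bx\in V}\ \frac1\alpha\,\ell_t\bigl((1-\alpha)\bx_t+\alpha\bx\bigr)+\frac{\lambda_t}{2}\|\bx-\bx_t\|^2~.
\end{equation}
Let $\by_t=(1-\alpha)\bx_t+\alpha\bx_{t+1}\in V$. By the optimality condition, there is $\bz_t\in\partial\ell_t(\by_t)$ with $\lambda_t(\bx_t-\bx_{t+1})-\bz_t\in N_V(\bx_{t+1})$. For this vector, $\|\bz_t\|\le G$ and $\bx_{t+1}=\Pi_V(\bx_t-\bz_t/\lambda_t)$. So, \eqref{eq:implicit} is an instance of Algorithm~\ref{alg:main}.

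\begin{lemma}
\label{lemma:delta}
If $\ell_t\in\F_V(G,L)$ and $\bz_t$ is given by \eqref{eq:implicit}, then $\delta_t\le\omega(\lambda_1)$.
\end{lemma}
\begin{proof}
Let $\bD_t=\bx_t-\bx_{t+1}$ and $s=\|\bD_t\|$. We have $2\by_t=\bx_t+\bx_{t+1}-\beta\bD_t$, and Theorem~\ref{thm:fy} gives $\ell_t^\star(\bz_t)=\langle\bz_t,\by_t\rangle-\ell_t(\by_t)$. Therefore,
\[
\delta_t=\ell_t(\bx_t)+\ell_t(\bx_{t+1})-2\ell_t(\by_t)-\beta\langle\bz_t,\bD_t\rangle,
\]
and $\langle\bz_t,\bD_t\rangle\ge\lambda_1s^2$ by \eqref{eq:coco}. If $L=\infty$, then $\by_t=\bx_{t+1}$ and $\delta_t\le Gs-\lambda_1s^2\le\frac{G^2}{4\lambda_1}$.

Let $L<\infty$ and $\bw=\bx_t-\beta\bD_t\in V$. We use the Lipschitz property from $\bx_t$ to $\bw$, and smoothness on the rest of the step. The former gives $\ell_t(\bx_t)\le\ell_t(\bw)+\beta Gs$. The point $\by_t$ is the midpoint of $\bw$ and $\bx_{t+1}$, at distance $(1-\beta)s/2$ from both. So, the latter gives $\ell_t(\bw)+\ell_t(\bx_{t+1})-2\ell_t(\by_t)\le\frac L4(1-\beta)^2s^2$. Together,
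\[
\delta_t\le\beta Gs-\left(\beta\lambda_1-\frac L4(1-\beta)^2\right)s^2~.
\]
If $L=0$, the right-hand side is zero. Otherwise, it equals
\[
G\beta s-\frac{\lambda_1(\lambda_1+L)}{L}(\beta s)^2\le\frac{G^2L}{4\lambda_1(\lambda_1+L)}=\omega(\lambda_1)~.\qedhere
\]
\end{proof}

With $\mu_t=0$ we have $\lambda_{t+1}-\lambda_t\le G/r\le\lambda_1$. Hence, Theorem~\ref{thm:general}, Lemma~\ref{lemma:delta}, and \eqref{eq:clip} give the following guarantee.

\begin{cor}
\label{cor:sc}
Let $V$ be $r$-strongly convex and contained in the ball of radius $R$ around $\bx_1$. Let $\ell_t\in\F_V(G,L)$ for all $t$. Then, Algorithm~\ref{alg:main} with \eqref{eq:implicit}, $\lambda_1=\max(\lambda^\star,G/r)$, and $\mu_t=0$ satisfies
\[
\Alt_T(\bu)\le\Gamma_T+\frac{GR^2}{r}+Gr\ln(1+T),\quad\forall\bu\in V~.
\]
\end{cor}

Some assumption on $V$ is necessary, even for linear losses. Take $V=[-R/\sqrt T,R/\sqrt T]^T$ and $\ell_t(\bx)=G\varepsilon_t\langle\be_t,\bx\rangle$, where the $\be_t$ are the standard basis vectors and the $\varepsilon_t$ are independent uniform signs. Then $\E\,\ell_t(\bx_t)=0$ and $\ell_t(\bx_{t+1})\ge-GR/\sqrt T$, while the best vertex has loss $-GR/\sqrt T$ in every round. So, the expected alternating regret is at least $GR\sqrt T$.

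\subsection{Comparison with Explicit and Fully Implicit Updates}

For $\alpha=1$, the update \eqref{eq:implicit} is the usual implicit, or proximal, one~\citep{KulisB10}. We use it for non-smooth losses. For $\alpha=\frac12$ and no constraints, it is the implicit midpoint rule of numerical integration~\citep{HairerLW06}. Our choice of $\alpha$ approaches $\frac12$ when $L$ is fixed and $T$ grows, and it moves between the two rules according to $L/\lambda_1$.

We can also use the explicit choice $\bz_t\in\partial\ell_t(\bx_t)$. In this case, Theorem~\ref{thm:fy} gives
\begin{equation}
\label{eq:explicit}
\delta_t=\ell_t(\bx_{t+1})-\ell_t(\bx_t)-\langle\bz_t,\bx_{t+1}-\bx_t\rangle\le\min\left(2G\|\bx_{t+1}-\bx_t\|,\ \frac L2\|\bx_{t+1}-\bx_t\|^2\right).
\end{equation}
In Algorithm~\ref{alg:main} this is at most $\frac{LG^2}{2\lambda_1^2}$. After tuning $\lambda_1$, we obtain Corollary~\ref{cor:sc} with $2^{1/3}C_T$ in place of $\Gamma_T$. So, one gradient and one projection per round are enough for the rate $T^{1/3}$. The implicit update is what gives us the sharp constant.

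\section{Removing the Logarithm on the Ball}
\label{sec:ball}

In this section, we prove the upper bound in \eqref{eq:main}. The logarithm in Theorem~\ref{thm:general} is a constant as long as $\lambda_t$ stays within a constant factor of $\lambda_1$. When $\lambda_t$ leaves this range, we switch to a second algorithm that never projects. Its steps are shorter by a large constant factor, so the crude bound \eqref{eq:explicit} is enough for it.

Let $\btheta_{t+1}=\btheta_t-\bz_t$. In \eqref{eq:surrogate}, the point $\bx_t$ is multiplied by $\bz_{t-1}+\bz_t=\btheta_{t-1}-\btheta_{t+1}$. Also, going from the unordered pair $\{\btheta_{t-1},\btheta_t\}$ to $\{\btheta_t,\btheta_{t+1}\}$ only replaces $\btheta_{t-1}$ by $\btheta_{t+1}$. So, we look for a symmetric potential that is concave in each argument, and we play its partial gradient. The next lemma provides one. The explicit formula and the proof are in Appendix~\ref{app:potential}.

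\begin{lemma}
\label{lemma:potential}
For every $\Lambda\ge1500$, there is a symmetric, continuously differentiable $\Psi:\R^d\times\R^d\to\R$ with the following properties, where $X(\ba,\bb)\triangleq\nabla_{\ba}\Psi(\ba,\bb)$.
\begin{enumerate}[(a)]
\item $\Psi(\bb,\bb)\ge2\|\bb\|$ for all $\bb$, and $\Psi(\bb,\bb)\le2\|\bb\|+2$ if $\|\bb\|\ge\Lambda$.
\item On $\{\ba:\|\ba-\bb\|\le1\}$, the function $\Psi(\cdot,\bb)$ is concave and $\|X(\cdot,\bb)\|\le1$.
\item If $\|\ba-\bb\|\le1$ and $\|\bb-\bc\|\le1$, then $\|X(\ba,\bb)-X(\bb,\bc)\|\le26/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:ball}
For all $d$, $T$, $G$, $R$, and $L\in[0,\infty]$, there is a deterministic algorithm on $B_R$ such that, for all $\ell_1,\dots,\ell_T\in\F_{B_R}(G,L)$,
\[
\Alt_T(\bu)\le\Gamma_T+19GR,\quad\forall\bu\in B_R~.
\]
\end{theorem}
\begin{proof}
Replacing $\ell_t(\bx)$ by $\ell_t(R\bx)/(GR)$ and $L$ by $LR/G$ divides both sides by $GR$. So, we assume $G=R=1$. Let $\lambda_1=\max(\lambda^\star,1)$ and $\Lambda=1500\lambda_1$.

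\emph{The algorithm.} Run Algorithm~\ref{alg:main} with \eqref{eq:implicit}, $r=1$, $\bx_1=\boldsymbol 0$, and $\mu_t=0$, until the first round $\tau$ that starts with $\lambda_\tau\ge\Lambda$. Keep the point $\bx_\tau$ and set $\btheta_\tau=\lambda_\tau\bx_\tau$. For $t\ge\tau$, use
\[
\bz_t\in\partial\ell_t(\bx_t),\qquad\btheta_{t+1}=\btheta_t-\bz_t,\qquad\bx_{t+1}=X(\btheta_t,\btheta_{t+1})~.
\]
By induction and Lemma~\ref{lemma:potential}(b), we have $\|\bz_t\|\le1$ and $\bx_{t+1}\in B_1$. Since $\hAlt_T$ is affine, it is enough to bound $\hAlt_T(\bu)$ for $\|\bu\|=1$.

\emph{First phase.} Here $\lambda_t$ grows by at most $1$ per round, so it never exceeds $1501\lambda_1$, and $\ln1501<8$. If there is no switch in rounds $1,\dots,T$, then Theorem~\ref{thm:general}, Lemma~\ref{lemma:delta}, and \eqref{eq:clip} give $\hAlt_T(\bu)\le\Gamma_T+9$. Otherwise, $2\le\tau\le T$ and
\begin{equation}
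\label{eq:phase1}
\hAlt_{\tau-1}(\bu)\le\lambda_1+(\tau-1)\omega(\lambda_1)+8-\lambda_\tau\|\bx_\tau-\bu\|^2~.
\end{equation}
Since $\lambda_\tau>\lambda_{\tau-1}$, we have $\bn_{\tau-1}\ne\boldsymbol 0$. So, $\|\bx_\tau\|=1$ and $\|\btheta_\tau\|=\lambda_\tau\ge\Lambda$.

\emph{Second phase.} For $\tau<t\le T$, both $\btheta_{t-1}$ and $\btheta_{t+1}$ are within distance $1$ of $\btheta_t$. By symmetry and concavity,
\[
\Psi(\btheta_t,\btheta_{t+1})=\Psi(\btheta_{t+1},\btheta_t)\le\Psi(\btheta_{t-1},\btheta_t)-\langle\bx_t,\bz_{t-1}+\bz_t\rangle~.
\]
We sum these inequalities and bound $\langle\bz_\tau,\bx_\tau\rangle+\langle\bz_T,\bx_{T+1}\rangle$ by $2$. This gives
\begin{align*}
\sum_{t=\tau}^T\langle\bz_t,\bx_t+\bx_{t+1}\rangle
&\le2+\Psi(\btheta_{\tau+1},\btheta_\tau)-\Psi(\btheta_T,\btheta_{T+1})\\
&\le4+\Psi(\btheta_\tau,\btheta_\tau)-\Psi(\btheta_{T+1},\btheta_{T+1})
\le6+2\lambda_\tau-2\|\btheta_{T+1}\|,
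\end{align*}
where we used the gradient bound in Lemma~\ref{lemma:potential}(b) and then part (a). For the comparator,
\[
-2\sum_{t=\tau}^T\langle\bz_t,\bu\rangle=2\langle\btheta_{T+1}-\btheta_\tau,\bu\rangle\le2\|\btheta_{T+1}\|-2\lambda_\tau\langle\bx_\tau,\bu\rangle~.
\]
Since $\bx_\tau$ and $\bu$ are unit vectors, the last two displays add up to
\begin{equation}
\label{eq:phase2}
\sum_{t=\tau}^T\langle\bz_t,\bx_t+\bx_{t+1}-2\bu\rangle\le6+\lambda_\tau\|\bx_\tau-\bu\|^2~.
\end{equation}
Next, \eqref{eq:explicit} gives $\delta_\tau\le4$. For $t>\tau$, Lemma~\ref{lemma:potential}(c) gives $\|\bx_{t+1}-\bx_t\|\le\frac1{50\lambda_1}$. So, by \eqref{eq:explicit} and \eqref{eq:omega},
\[
\delta_t\le\min\left(\frac1{25\lambda_1},\frac{L}{5000\lambda_1^2}\right)\le\omega(\lambda_1)~.
\]
Adding these bounds to \eqref{eq:phase1} and \eqref{eq:phase2}, and using \eqref{eq:clip}, we obtain
\[
\hAlt_T(\bu)\le\lambda_1+T\omega(\lambda_1)+18\le\Gamma_T+19~.\qedhere
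\]
\end{proof}

For $L=0$, the theorem removes the logarithm from the bound of \citet{CevherCKPSV23} on the ball. Through the reduction of \citet{HaitLLZ25}, it also gives a dimension-free rate of $T^{-2/3}$ for coarse correlated equilibria of two-player games. No regularity in the action of the opponent is needed.

\begin{cor}
Consider a game on $B_R\times B_R$ with losses $f_1,f_2$, where $f_1(\cdot,\by)$ and $f_2(\bx,\cdot)$ belong to $\F_{B_R}(G,L)$ for all $\bx,\by\in B_R$. Both players run the algorithm of Theorem~\ref{thm:ball}. In round $t$, the first one observes $f_1(\cdot,\by_t)$ and moves to $\bx_{t+1}$. Then, the second one observes $f_2(\bx_{t+1},\cdot)$ and moves to $\by_{t+1}$. Under the uniform distribution on the $2T$ pairs $(\bx_t,\by_t)$ and $(\bx_{t+1},\by_t)$, neither player gains more than $(\Gamma_T+23GR)/(2T)$ by deviating to a fixed action.
\end{cor}
\begin{proof}
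The total gain of the first player over the $2T$ pairs is its alternating regret. For the second player, the two sums differ by exchanging the pair $(\bx_1,\by_1)$ with $(\bx_{T+1},\by_{T+1})$. The gain on any single pair is at most $2GR$ in absolute value.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section, we show that the previous bound cannot be improved. The point $\bx_t$ is charged $\ell_{t-1}+\ell_t$, and the learner already knows $\ell_{t-1}$. So, the adversary wants the new gradient to cancel the old one in expectation. Exact cancellation between unit vectors leaves no room for randomness. Hence, we cancel only a fraction $\rho$ of the old gradient, and the curvature of the losses limits what the learner can gain from the rest.

\begin{lemma}
\label{lemma:learner}
Let $h:\R\to\R$ be convex, $q>0$, $w\in\R$, and $\rho\in[0,1)$. Let $\bv_1,\dots,\bv_T$ be random unit vectors with $\E\,\bv_1=\boldsymbol 0$ and $\E[\bv_t\mid\bv_1,\dots,\bv_{t-1}]=-\rho\bv_{t-1}$ for $t\ge2$. Set $\ell_t(\bx)=h(\langle\bv_t,\bx\rangle+w)$. Then, any algorithm that plays in $B_R$ satisfies
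\[
\E\sum_{t=1}^T\bigl(\ell_t(\bx_t)+\ell_t(\bx_{t+1})\bigr)\ge T\bigl((1+\rho)qw-h^\star(q)-h^\star(\rho q)\bigr)-qR~.
\]
\end{lemma}
\begin{proof}
We use Theorem~\ref{thm:fy} with a different dual point for each of the two plays:
\[
\ell_t(\bx_t)\ge q(\langle\bv_t,\bx_t\rangle+w)-h^\star(q),\qquad
\ell_t(\bx_{t+1})\ge\rho q(\langle\bv_t,\bx_{t+1}\rangle+w)-h^\star(\rho q)~.
\]
After summing over $t$, the terms that depend on the algorithm are
\[
q\langle\bv_1,\bx_1\rangle+q\sum_{t=2}^T\langle\bv_t+\rho\bv_{t-1},\bx_t\rangle+\rho q\langle\bv_T,\bx_{T+1}\rangle~.
\]
The point $\bx_t$ depends only on $\bv_1,\dots,\bv_{t-1}$ and on independent randomness. So, all the terms but the last have zero mean, and the last is at least $-qR$.
\end{proof}

When $d\ge T$, we can draw the random part of each $\bv_t$ in a new orthogonal direction, as in the usual lower bounds on the ball~\citep{AbernethyBRT08}.

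\begin{lemma}
\label{lemma:fresh}
Let $d\ge T$, $\rho\in[0,1)$, and let $h:\R\to\R$ be convex with $h(0)=0$. There are random losses of the form in Lemma~\ref{lemma:learner} such that any algorithm that plays in $B_R$ satisfies
\[
\E\max_{\bu\in B_R}\Alt_T(\bu)\ge GR\sqrt{T(1-\rho^2)}-T\bigl(h^\star(G)+h^\star(\rho G)\bigr)-GR~.
\]
\end{lemma}
\begin{proof}
Let $\sigma=\sqrt{1-\rho^2}$ and $w=\frac{\sigma R}{(1+\rho)\sqrt T}$. With independent uniform signs $\varepsilon_t$, define
\[
\bv_1=\varepsilon_1\be_1,\qquad\bv_t=-\rho\bv_{t-1}+\sigma\varepsilon_t\be_t,\qquad
\bu=-w\varepsilon_1\be_1-\frac{R}{\sqrt T}\sum_{t=2}^T\varepsilon_t\be_t~.
\]
The $\bv_t$ are unit vectors, and $\bu\in B_R$ because $w\le R/\sqrt T$. We have $\langle\bv_1,\bu\rangle=-w$ and, by induction, $\langle\bv_t,\bu\rangle=\rho w-\sigma R/\sqrt T=-w$. Hence, $\ell_t(\bu)=h(0)=0$ for all $t$. Lemma~\ref{lemma:learner} with $q=G$ gives the claim.
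\end{proof}

We will use shifted Huber losses. For $L>0$ and $\bar q\in[0,G]$, let
\begin{equation}
\label{eq:huber}
h_{L,\bar q}(s)\triangleq\max_{|p|\le G}\ ps-\frac{(p-\bar q)^2}{2L}~.
\end{equation}
For $L=\infty$ this is $G|s|$. Otherwise, its derivative is $\bar q+Ls$ clipped to $[-G,G]$. So, the corresponding losses belong to $\F_{B_R}(G,L)$. Directly from \eqref{eq:huber}, we have $h_{L,\bar q}(0)=0$ and $h^\star_{L,\bar q}(p)\le\frac{(p-\bar q)^2}{2L}$ for $|p|\le G$. For finite $L$ we also have $h_{L,\bar q}(s)\le\bar qs+\frac L2s^2$, with equality when $|\bar q+Ls|\le G$.

\begin{theorem}
\label{thm:lower}
If $d\ge T$, then $\mathcal R_T\ge\max(GR,\ \Gamma_T-GR)$ for every $L\in[0,\infty]$.
\end{theorem}
\begin{proof}
For the first bound, take $\ell_1(\bx)=G\varepsilon_1\langle\be_1,\bx\rangle$ and all the other losses equal to zero. The learner pays at least $-GR$ in expectation, and the best comparator pays $-2GR$. This also covers $L=0$, where $\Gamma_T=0$.

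For $L>0$, take $\rho$ from Lemma~\ref{lemma:gamma}(b) and $h=h_{L,\bar q}$ with $\bar q=(1+\rho)G/2$. Then $h^\star(G)+h^\star(\rho G)\le\frac{G^2(1-\rho)^2}{4L}$, so the bound in Lemma~\ref{lemma:fresh} is at least $\Gamma_T-GR$.
\end{proof}

Theorems~\ref{thm:ball} and~\ref{thm:lower} prove \eqref{eq:main}. By Lemma~\ref{lemma:gamma}(a), for $d\ge T$ and with absolute constants,
\[
\mathcal R_T=\Theta\left(GR+\min\left((LG^2R^4T)^{1/3},\ GR\sqrt T\right)\right).
\]
Moreover, for finite $L$, we have $\left|\mathcal R_T-\frac32(LG^2R^4T/2)^{1/3}\right|\le19GR+\frac12LR^2$.

If we give up the constant, dimension $T^{2/3}$ and quadratic losses are already enough for the rate $T^{1/3}$. The proof is in Appendix~\ref{app:lowdim}.

\begin{theorem}
\label{thm:lowdim}
Let $d,T\ge2$, $L>0$, and $A=\min\bigl(\sqrt{d-1},\sqrt{T-1},(LRT/G)^{1/3}\bigr)$. Then, $\mathcal R_T\ge GR\left(\frac{A}{200}-\frac32\right)$. If $LR\le G$, this holds even when the losses are restricted to be quadratic on $B_R$.
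\end{theorem}

In particular, the bound of \citet{HaitLLZ25} for quadratic losses is optimal up to logarithmic factors. Also, bounds on the higher derivatives of the losses cannot improve the exponent $1/3$.

\section{Adapting to Unknown Smoothness}
\label{sec:adaptive}

So far, the tuning has used $L$ and $T$. In this section, we remove this requirement at the price of a constant factor and an additive logarithm, and we also cover weaker forms of smoothness. For $\nu\in(0,1]$, we say that $\ell$ has \emph{$(H,\nu)$-H\"older gradients} if it is differentiable on $V$ and $\|\nabla\ell(\bx)-\nabla\ell(\by)\|\le H\|\bx-\by\|^\nu$ for all $\bx,\by\in V$.

We increase $\lambda_t$ in proportion to the observed gaps $\delta_t$, as in AdaHedge~\citep{deRooijEGK14} and AdaImplicit~\citep{CampolongoO20}. The next two corollaries are proved in Appendix~\ref{app:holder}.

\begin{cor}
\label{cor:adaptive}
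Let $V$ be $r$-strongly convex with diameter at most $D$, and let $\ell_t\in\F_V(G,\infty)$ for all $t$. Run Algorithm~\ref{alg:main} with $\bz_t\in\partial\ell_t(\bx_t)$, $\lambda_1=\frac Gr+\frac{2G}D$, and $\mu_t=\delta_t/D^2$. For any $\nu\in(0,1]$, if each $\ell_t$ has $(H_t,\nu)$-H\"older gradients, then for all $\bu\in V$
\[
\Alt_T(\bu)\le2\left(2(GD^2)^{1+\nu}\sum_{t=1}^TH_t\right)^{\frac1{2+\nu}}+2GD+\frac{GD^2}{r}+Gr\ln(1+T)~.
\]
\end{cor}

On the ball, the leading term is optimal up to an absolute constant.

\begin{cor}
\label{cor:holder_lower}
Let $d\ge T$, $H>0$, $\nu\in(0,1]$, and $K=\left(2^{-\nu}(GR^2)^{1+\nu}HT\right)^{\frac1{2+\nu}}$. Assume that $K\le GR\sqrt T$. Then, for any algorithm on $B_R$, there are losses in $\F_{B_R}(G,\infty)$ with $(H,\nu)$-H\"older gradients such that $\E\max_{\bu\in B_R}\Alt_T(\bu)\ge K/2-GR$.
\end{cor}

\section{Conclusion and Future Work}

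We have determined the dimension-free minimax alternating regret of smooth convex losses on the ball, up to an additive $O(GR)$. Smoothness does not change the worst-case value of the usual regret. With alternation, it governs the whole range from a constant to $\sqrt T$.

Some questions remain. Our additive characterization needs $d\ge T$. For fixed $G$, $R$, and $0<L<\infty$, we obtain only the order of growth when $T^{2/3}\le d<T$, and our bounds do not match in much lower dimension. We also do not know whether the logarithm in Corollary~\ref{cor:sc} is necessary for some strongly convex set, or whether a single gradient per round can achieve the optimal leading constant.

\appendix

\section{Proof of Lemma~\ref{lemma:gamma}}
\label{app:gamma}

\begin{proof}
(a) We have $\inf_{\lambda>0}\lambda R^2+\frac{G^2T}{4\lambda}=GR\sqrt T$ and $\inf_{\lambda>0}\lambda R^2+\frac{G^2TL}{4\lambda^2}=C_T$. So, the upper bound follows from \eqref{eq:omega}. The lower bound in \eqref{eq:omega} gives the same expressions with $T/2$ in place of $T$, which loses a factor of at most $\sqrt2$. For the last claim, use $\lambda(\lambda+L)\le(\lambda+L/2)^2$ and change variable to $\lambda+L/2$.

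(b) For $L=\infty$ we have $\rho=0$, and both sides equal $GR\sqrt T$. For finite $L$, the first-order condition reads $\lambda^\star R^2=\frac{G^2T(1-\rho^2)}{4\lambda^\star}$. Each side of this equation equals their geometric mean, $\frac12GR\sqrt{T(1-\rho^2)}$. Therefore,
\[
\Gamma_T=\lambda^\star R^2+\frac{G^2T(1-\rho)}{4\lambda^\star}=GR\sqrt{T(1-\rho^2)}-\frac{G^2T\rho(1-\rho)}{4\lambda^\star}~.
\]
The claim follows from $\rho/\lambda^\star=(1-\rho)/L$.
\end{proof}

\section{Proof of Lemma~\ref{lemma:potential}}
\label{app:potential}

\begin{proof}
Let $f(s)=\sqrt s$ for $s\ge1$. On $[0,1]$, let $f$ be the cubic Taylor polynomial of $\sqrt s$ at $1$:
\[
f(s)=1-\tfrac12(1-s)-\tfrac18(1-s)^2-\tfrac1{16}(1-s)^3~.
\]
Then $f$ is three times continuously differentiable. All the omitted terms of the series in $1-s$ have negative coefficients, so $f(s)\ge\sqrt s$ and $2\sqrt sf'(s)\le1$ for all $s\ge0$. On $[0,1]$ we also have $\frac12\le f'\le1$, $|f''|\le\frac58$, and $f'''=\frac38$. Define
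\[
Q(\btheta)=\sqrt{\Lambda^2+\|\btheta\|^2},\qquad
\phi(\btheta)=\Lambda f\left(\frac{\|\btheta\|^2}{\Lambda^2}\right)+\frac{\Lambda}{Q(\btheta)},\qquad
\gamma(\btheta)=\frac{50}{Q(\btheta)^2},
\]
and, with $\bmid=(\ba+\bb)/2$,
\[
\Psi(\ba,\bb)=4\phi(\bmid)-\phi(\ba)-\phi(\bb)-\gamma(\bmid)\|\ba-\bb\|^2~.
\]
This function is symmetric and $\Psi(\bb,\bb)=2\phi(\bb)$, which gives (a).

\emph{The gradient of $\phi$.} We have $\nabla\phi(\btheta)=(2f'/\Lambda-\Lambda/Q^3)\btheta$, where $f'$ is evaluated at $\|\btheta\|^2/\Lambda^2$. The coefficient is non-negative, because $2f'/\Lambda\ge1/Q\ge\Lambda/Q^3$. If $\|\btheta\|\le\Lambda/4$, then $\|\nabla\phi(\btheta)\|\le\frac12$. Otherwise, $\|\btheta\|/Q\ge\frac15$, and we use $2f'\|\btheta\|/\Lambda\le1$. In both cases,
\begin{equation}
\label{eq:slack}
\|\nabla\phi(\btheta)\|\le1-\frac{\Lambda}{5Q(\btheta)^2}\le1-\frac{300}{Q(\btheta)^2}~.
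\end{equation}

\emph{Higher derivatives.} The second and third derivatives of a function $\btheta\mapsto F(\|\btheta\|^2)$ have norms at most
\[
2|F'|+4|F''|\,\|\btheta\|^2\qquad\text{and}\qquad12|F''|\,\|\btheta\|+8|F'''|\,\|\btheta\|^3,
\]
respectively. Let $k\in\{2,3\}$. For the first term of $\phi$, these formulas bound the $k$-th derivative by $11\max(\Lambda,\|\btheta\|)^{1-k}\le22Q^{1-k}$. For the second term, they give $24Q^{-k}\le Q^{1-k}$. Hence,
\begin{equation}
\label{eq:derivs}
\|\nabla^2\phi\|\le\frac{25}{Q},\qquad\|\nabla^3\phi\|\le\frac{25}{Q^2}~.
\end{equation}
Direct differentiation also gives $\|\nabla\gamma\|\le2\gamma/Q$ and $\|\nabla^2\gamma\|\le6\gamma/Q^2$.

Now, let $\|\ba-\bb\|\le1$. The function $Q$ is $1$-Lipschitz and at least $1500$, so $Q^2$ varies by a factor of at most $2$ on the segment $[\ba,\bb]$. In particular, $\|\nabla^3\phi\|\le\gamma(\bmid)$ on this segment.

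\emph{Concavity.} With $\gamma$, its derivatives, and $Q$ evaluated at $\bmid$,
\[
\nabla^2_{\ba}\Psi=\nabla^2\phi(\bmid)-\nabla^2\phi(\ba)-2\gamma I-(\ba-\bb)\nabla\gamma^\top-\nabla\gamma\,(\ba-\bb)^\top-\tfrac14\|\ba-\bb\|^2\nabla^2\gamma~.
\]
The difference of the two Hessians of $\phi$ has norm at most $\gamma/2$. The last three terms have total norm at most $4\gamma/Q+3\gamma/(2Q^2)\le\gamma$. So, $\nabla^2_{\ba}\Psi\preceq0$.

\emph{Feasibility and stability.} We have
\[
X(\ba,\bb)-\nabla\phi(\bb)=\bigl[2\nabla\phi(\bmid)-\nabla\phi(\ba)-\nabla\phi(\bb)\bigr]-2\gamma\,(\ba-\bb)-\tfrac12\|\ba-\bb\|^2\nabla\gamma~.
\]
By Taylor's theorem around $\bmid$, the bracket has norm at most $\gamma/4$. Therefore,
\begin{equation}
\label{eq:close}
\|X(\ba,\bb)-\nabla\phi(\bb)\|\le3\gamma(\bmid)\le\frac{300}{Q(\bb)^2}~.
\end{equation}
With \eqref{eq:slack}, this gives $\|X(\ba,\bb)\|\le1$ and completes (b). Finally, by \eqref{eq:close} and \eqref{eq:derivs},
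\[
\|X(\ba,\bb)-X(\bb,\bc)\|\le\|\nabla\phi(\bb)-\nabla\phi(\bc)\|+\frac{600}{\Lambda^2}\le\frac{25}{\Lambda}+\frac{600}{\Lambda^2}\le\frac{26}{\Lambda}~.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lowdim}}
\label{app:lowdim}

\begin{proof}
As in Theorem~\ref{thm:ball}, we rescale so that $G=R=1$. Set
\[
a=\frac A{20},\qquad\sigma=\frac{a}{\sqrt{T-1}},\qquad\rho=\sqrt{1-\sigma^2},\qquad L'=\frac{5a^3}{T}\le\frac L{1600},\qquad\bar q=\frac{1+\rho}{4}~.
\]
Let $\bv_1$ be uniform on the unit sphere. For $t\ge2$, let $\bv_t=-\rho\bv_{t-1}+\sigma\bxi_t$, where $\bxi_t$ is uniform, given the past, among the unit vectors orthogonal to $\bv_{t-1}$. Given the past, $\bxi_t$ has zero mean and $\E\langle\bxi_t,\by\rangle^2\le\|\by\|^2/(d-1)$ for every $\by$.

We use $\ell_t(\bx)=h_{L',\bar q}(\langle\bv_t,\bx\rangle)$. If $L\le1$, then $\bar q+L'\le1$, so these losses are quadratic on $B_1$.

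\emph{The learner.} We apply Lemma~\ref{lemma:learner} with $q=\frac12$ and $w=0$. Since $1-\rho\le\sigma^2$ and $T\le2(T-1)$,
\begin{equation}
\label{eq:ld_learner}
\E\sum_{t=1}^T\bigl(\ell_t(\bx_t)+\ell_t(\bx_{t+1})\bigr)\ge-\frac{T\sigma^4}{16L'}-\frac12\ge-\frac a{20}-\frac12~.
\end{equation}

\emph{The comparator.} Let $\bM_t=\sigma\sum_{s=2}^t\bxi_s$, so that $(1+\rho)\sum_{t=1}^T\bv_t=\bM_T+\bv_1+\rho\bv_T$. Let $Z=\max(\|\bM_T\|,a)$ and $\bu=-\bM_T/Z\in B_1$. From $h_{L',\bar q}(s)\le\bar qs+\frac{L'}2s^2$,
\begin{equation}
\label{eq:ld_comp}
2\sum_{t=1}^T\ell_t(\bu)\le-\frac{\|\bM_T\|^2}{2Z}+1+\frac{L'}{a^2}\sum_{t=1}^T\langle\bv_t,\bM_T\rangle^2~.
\end{equation}
We have $\E\|\bM_t\|^2=(t-1)\sigma^2\le a^2$, with equality for $t=T$. Also, $\E\|\bM_t\|^4\le\E\|\bM_{t-1}\|^4+6\sigma^2\E\|\bM_{t-1}\|^2+\sigma^4$, so $\E\|\bM_T\|^4\le3a^4$ by induction. Using the Cauchy--Schwarz inequality twice and $\E Z^2\le2a^2$,
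\[
\E\frac{\|\bM_T\|^2}{Z}\ge\frac{a^4}{\E[\|\bM_T\|^2Z]}\ge\frac{a^4}{\sqrt{3a^4\cdot2a^2}}=\frac a{\sqrt6}~.
\]

For the last term in \eqref{eq:ld_comp}, let $Y_t=\langle\bv_t,\bM_t\rangle$. Then $Y_1=0$ and $Y_t=-\rho Y_{t-1}+\sigma^2+\sigma\langle\bxi_t,\bM_{t-1}\rangle$. Unrolling this recursion,
\[
\langle\bv_t,\bM_T\rangle=\sigma^2\sum_{j=0}^{t-2}(-\rho)^j+\sigma\sum_{s=2}^t(-\rho)^{t-s}\langle\bxi_s,\bM_{s-1}\rangle+\sigma\sum_{s=t+1}^T\langle\bxi_s,\bv_t\rangle~.
\]
The first term is deterministic and lies in $[0,\sigma^2]$. All the other summands are martingale differences. Hence,
\[
\E\langle\bv_t,\bM_T\rangle^2\le\sigma^4+\frac{\sigma^2}{1-\rho^2}\cdot\frac{a^2}{d-1}+\frac{a^2}{d-1}\le\frac{a^2}{T-1}+\frac{2a^2}{d-1}\le\frac{3a^2}{A^2}~.
\]
So, the last term in \eqref{eq:ld_comp} has expectation at most $3L'T/A^2=3a/80$. Combining with \eqref{eq:ld_learner},
\[
\E\,\Alt_T(\bu)\ge a\left(\frac1{2\sqrt6}-\frac1{20}-\frac3{80}\right)-\frac32\ge\frac a{10}-\frac32=\frac{A}{200}-\frac32~.\qedhere
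\]
\end{proof}

\section{Proofs of Corollaries~\ref{cor:adaptive} and~\ref{cor:holder_lower}}
\label{app:holder}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
Let $S_t=\sum_{i=1}^t\delta_i$. By \eqref{eq:explicit}, $0\le\delta_t\le2GD$. So, $\lambda_{t+1}-\lambda_t\le\lambda_1$, and Theorem~\ref{thm:general} gives
\[
\Alt_T(\bu)\le\lambda_1D^2+2S_T+Gr\ln(1+T)~.
\]
We also have $\lambda_tD^2\ge2GD+S_{t-1}\ge S_t$, hence $S_t\|\bx_{t+1}-\bx_t\|\le GD^2$. The equality in \eqref{eq:explicit} and the H\"older condition give $\delta_t\le\frac{H_t}{1+\nu}\|\bx_{t+1}-\bx_t\|^{1+\nu}$. Therefore,
\[
S_t^{2+\nu}-S_{t-1}^{2+\nu}\le(2+\nu)S_t^{1+\nu}\delta_t\le2H_t(GD^2)^{1+\nu}~.
\]
Summing over $t$ bounds $S_T$ as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder_lower}]
Let $A=K/(GR)$, so that $A^{2+\nu}=(R/2)^\nu HT/G$ and $A^2\le T$. Set $\rho=1-A^2/T$, $\bar q=(1+\rho)G/2$, and $p=(1-\rho)G/2$. Define $h$ by $h(0)=0$ and
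\[
h'(s)=\bar q+\operatorname{sign}(s)\min\left(\frac H2|s|^\nu,\ p\right).
\]
The function $h'$ is non-decreasing, takes values in $[\rho G,G]$, and satisfies $|h'(s)-h'(s')|\le H|s-s'|^\nu$. So, the losses in Lemma~\ref{lemma:fresh} are in the required class.

The derivative reaches $G$ at $s_0=(2p/H)^{1/\nu}=\frac R{2A}$, and it reaches $\rho G$ at $-s_0$. Hence, $h^\star(G)=\int_0^{s_0}(G-h'(s))\,ds\le ps_0$, and in the same way $h^\star(\rho G)\le ps_0$. We have $2Tps_0=GRA/2$ and $T(1-\rho^2)\ge A^2$. So, Lemma~\ref{lemma:fresh} gives an expected alternating regret of at least $GRA/2-GR=K/2-GR$, and some realization of the losses attains this bound.
\end{proof}

\end{document}
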